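\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathrm{Pr}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\BCR}{\mathrm{BCR}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Posterior Sampling-Based Bayesian Optimization\\
with Bayesian Regret Linear in the Information Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson sampling (TS) and probability of improvement from the maximum of a sample path (PIMS) are Bayesian optimization methods that act on one posterior sample per round.
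On a finite domain $\cX$, both are known to have Bayesian cumulative regret (BCR) $O(\sqrt{T\gamma_T\log|\cX|})$, where $\gamma_T$ is the maximum information gain.
We prove that TS has BCR $O((m/\delta)\gamma_T\log T)$ at every horizon, where $m\le\sqrt{2\log|\cX|}$ is the expected maximum of the prior and $1-\delta$ is the largest prior correlation between distinct inputs.
The hidden constant depends only on the noise variance, and the factor $\log T$ can be dropped when $\gamma_T$ is polynomial in $T$.
A lower bound for all algorithms matches the result up to a universal constant over a polynomial range of the parameters.
For PIMS, we prove the same bound with $\log(|\cX|T)$ in place of $\log T$, and we show that the additional $\log|\cX|$ is necessary.
In particular, there are priors on which PIMS has BCR $\Omega(T^{7/8})$ while TS has BCR $\tilde O(T^{5/8})$.
\end{abstract}

\section{Introduction}

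\emph{Bayesian optimization} (BO) searches for the maximum of a costly function by maintaining a Gaussian process (GP) posterior and choosing each query with an \emph{acquisition function} (AF).
The candidates often form a finite but very large set, such as a grid or a library of designs.
Guarantees are then most useful when they hold at every horizon and state how the kernel and the domain enter.

The standard analyses of GP upper confidence bound (GP-UCB) \citep{Srinivas2010} and Thompson sampling (TS) \citep{Russo2014} bound the regret of a round by a multiple of the posterior standard deviation at the query.
\citet{Takeno2023} showed that randomizing GP-UCB makes this multiple independent of time.
\citet{Takeno2024} obtained the same conclusion for TS and for \emph{probability of improvement from the maximum of a sample path} (PIMS).
Their main result, Theorems~3.1 and~4.1, bounds the Bayesian cumulative regret (BCR) of both methods by
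\begin{equation}\label{eq:old}
\BCR_T\le\sqrt{C_1C_2T\gamma_T},\qquad
C_1=\frac{2}{\log(1+\sigma^{-2})},\quad C_2=2+2\log\frac{|\cX|}{2}.
\end{equation}

The factor $C_2$ comes from a union bound over the whole domain.
However, an input whose value is accurately known can compete for the maximum only if it is nearly optimal, and the prior limits the number of such inputs.
We turn this observation into a bound on the standardized posterior error at the maximizer.
As a result, the leading cost of a round of TS is proportional to the posterior \emph{variance} at the query.
These variances sum to $O(\gamma_T)$, and so the factor $\sqrt T$ disappears.

Our bounds involve two numbers: the expected maximum $m$ of the prior, and the separation $\delta$, which is one minus the largest correlation between distinct inputs.
Every finite domain has $\delta>0$ once duplicate inputs are merged.

\begin{table}[t]
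\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
 & TS & PIMS\\\hline
\citet{Takeno2024} & $O(\sqrt{T\gamma_T\log|\cX|})$ & $O(\sqrt{T\gamma_T\log|\cX|})$\\
Upper bound (this paper) & $O(\frac m\delta\gamma_T\log T)$ & $O(\frac m\delta\gamma_T\log(|\cX|T))$\\
Lower bound (this paper) & $\Omega(\frac m\delta\gamma_T)$, for every algorithm & $\Omega(\frac m\delta\gamma_T\log|\cX|/\log^4T)$
\end{tabular}
\caption{BCR on finite domains at a fixed noise variance. The upper bounds hold for every kernel. The lower bounds hold on the instances of Theorems~\ref{thm:lower} and~\ref{thm:PIMSlower}. On the former, the upper bound for TS holds without $\log T$.}
\label{tab:summary}
\end{table}

The contributions, collected in Table~\ref{tab:summary}, are the following.
\begin{enumerate}
\item We prove a BCR bound for TS that is linear in $\gamma_T$ up to one logarithm and does not involve $|\cX|$ (Theorem~\ref{thm:TS}).
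We also prove a lower bound for all algorithms that matches it up to a universal constant (Theorem~\ref{thm:lower}).
\item We prove the corresponding bound for PIMS, which has an additional $\log|\cX|$ (Theorem~\ref{thm:PIMS}).
We show that this factor cannot be removed (Theorem~\ref{thm:PIMSlower}).
Hence the common bound \eqref{eq:old} conceals a polynomial gap between the two methods.
\end{enumerate}

\section{Background}

\subsection{Problem Statement}\label{sec:setting}

Let $\cX$ be finite with $|\cX|\ge2$, and let $f\sim\mathcal{GP}(0,k)$ with $k(x,x)=1$.
We do not require stationarity, and the kernel matrix may be singular.
Inputs with $k(x,x')=1$ have the same value almost surely, and merging them changes the regret of neither method.
We therefore assume $k(x,x')<1$ for $x\ne x'$.
Then $f$ has an almost surely unique maximizer $x^*$.
For a function $g$ on $\cX$, we write $g^*=\max_xg(x)$.

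In round $t$, the algorithm queries $x_t$ and receives $y_t=f(x_t)+\epsilon_t$, where the $\epsilon_t\sim\cN(0,\sigma^2)$ are independent and $\sigma^2>0$.
Let $\cD_t=\{(x_i,y_i)\}_{i\le t}$, with $\cD_0=\emptyset$.
The posterior given $\cD_t$ is Gaussian, with mean $\mu_t(x)$ and standard deviation $\sigma_t(x)\in(0,1]$.
We write $\PP_t$ and $\EE_t$ for conditioning on $\cD_{t-1}$, and we put $s_t=\sigma_{t-1}(x_t)$.

\subsection{Performance Measure}

With $\Delta(x)=f^*-f(x)$, the BCR is
\[
\BCR_T=\EE\sum_{t=1}^T\Delta(x_t).
\]
The Bayesian simple regret $\EE\min_{t\le T}\Delta(x_t)$ is at most $\BCR_T/T$, so our upper bounds apply to it as well.

The \emph{maximum information gain} is $\gamma_T=\max\frac12\log\det(I+\sigma^{-2}K)$, where $K$ ranges over the kernel matrices of $T$ inputs, with repetitions allowed.
Put $\Gamma_T=C_1\gamma_T$.
Every sequence of queries satisfies
\begin{equation}\label{eq:mig}
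\sum_{t=1}^Ts_t^2\le\Gamma_T
\end{equation}
by Lemmas~5.3 and~5.4 of \citet{Srinivas2010}.
We also define
\[
m=\EE f^*,\qquad
\delta=1-\max_{x\ne x'}k(x,x'),\qquad
\lambda=\frac m\delta,\qquad
\ell_T=\log\Bigl(e+\frac{T}{\lambda^2\Gamma_T}\Bigr).
\]
The number $m$ is the expected regret of a query made without data, and $m\le\sqrt{2\log|\cX|}$.
The maximum over two inputs shows that $m\ge\sqrt{\delta/\pi}$.
Since $\delta\le2$ and $\Gamma_T\ge\Gamma_1=1$, we have
\begin{equation}\label{eq:ell}
\ell_T\le\log(e+2\pi T/\Gamma_T)\le\log(e+2\pi T).
\end{equation}

The ratio $\lambda$ controls the size of the near-optimal set $A_u=\{x\in\cX:\Delta(x)\le u\}$.

\begin{lemma}\label{lem:near}
For every $u\ge0$, we have $\EE|A_u|\le e^{\lambda u}$.
\end{lemma}

Appendix~\ref{app:aux} contains the proof.

\subsection{Related Work}\label{sec:related}

The closest work is \citet{Takeno2024}, whose setting and algorithms we keep.
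PIMS coincides with max-value entropy search using one sample \citep{Wang2017}.
Like earlier Bayesian analyses of TS, ours relies on the observation of \citet{Russo2014} that the objective and the posterior sample are interchangeable given the data.
For linear bandits, \citet{Russo2016} replace $\log|\cX|$ by the entropy of $x^*$, and \citet{Zhu2026} separate the effect of the prior from the leading term.
Both bounds grow at least as $\sqrt T$.

\citet{Lai1987} identified $\log^2T$ as the asymptotic order of the optimal Bayesian regret for a fixed multi-armed bandit prior.
\citet{Atsidakou2023} gave finite-time logarithmic bounds for Bayesian UCB by integrating a gap-dependent bound over the prior, and noted that an extension to TS is nontrivial.
Lemma~\ref{lem:count} uses their idea of integrating over the gap.
It also counts rounds with large posterior variance, as in analyses of lenient regret \citep{Iwazaki2025,Takeno2026}.

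Near-maximizers of Gaussian vectors have been studied separately.
Building on \citet{Belloni2024}, \citet[Theorem~2.1]{Shen2027} proves $\PP(|A_u|\ge2)\le u\,\EE\max_x|f(x)|/\delta$, and \citet{Ota2026} bounds the diameter of $A_u$.
Lemma~\ref{lem:near} is a counterpart for the expected cardinality at all scales.
Inserting Shen's inequality into the linear bandit theorem of \citet{Atsidakou2023} gives Bayesian UCB a bound of order $(1+m)\delta^{-1}d\log^2T\,\log(|\cX|T)$ in dimension $d$.
Our bound for TS removes the factor $\log(|\cX|T)$, which is polynomially large on exponentially large domains.

On continuous domains, localization near the maximizer gives $\tilde O(\sqrt T)$ regret for smooth kernels, either with high probability \citep{Iwazaki2025,Takeno2026} or in expectation \citep{Zheng2026}.
Here and below, $\tilde O$ hides powers of $\log T$.
Those results treat the kernel and the dimension as constants.
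For general finite domains, \citet[Remark~4.2]{Zheng2026} recovers \eqref{eq:old}.

\section{BCR Bounds Linear in the Information Gain for TS}

In round $t$, TS draws $g_t\sim p(f\mid\cD_{t-1})$, independently of $f$ given the data, and queries $x_t=\argmax_xg_t(x)$.

\subsection{Regret Analysis}

Following \citet{Takeno2024}, consider the standardized error
\[
\eta_t=\frac{g_t(x_t)-\mu_{t-1}(x_t)}{s_t}.
\]
Their Lemma~3.2 shows that its positive part has second moment at most $C_2$.
Our key lemma replaces the scale $\sqrt{\log|\cX|}$ by one that shrinks with $s_t$.
We state it for any $h\ge0$ and $\kappa>0$ such that
\begin{equation}\label{eq:growth}
\EE|A_u|\le e^{h+\kappa u}\qquad\text{for all }u\ge0.
\end{equation}

\begin{lemma}\label{lem:local}
Under \eqref{eq:growth}, for all $t\ge1$ and $z>0$,
\[
\PP\bigl(\eta_t>\max\{z,\,48\kappa s_t\}\bigr)\le4e^{h-z^2/8}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:local}.
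It takes a union bound only over inputs with small posterior variance and high posterior mean.
Each of these has a sizeable posterior probability of being nearly optimal, so \eqref{eq:growth} bounds their expected number.
The probability in the lemma is averaged over the data, which is what allows us to use a property of the prior.

\begin{theorem}\label{thm:local}
Under \eqref{eq:growth}, TS satisfies
\[
\BCR_T\le\sqrt{(8h+20)\,T\,\Gamma_T}+48\kappa\Gamma_T.
\]
\end{theorem}

\begin{proof}
We have $\EE_tf^*=\EE_tg_t(x_t)$ and $\EE_tf(x_t)=\EE_t\mu_{t-1}(x_t)$, so $\BCR_T=\sum_t\EE[\eta_ts_t]$.
Let $\zeta_t=\eta_t\one\{\eta_t>48\kappa s_t\}$.
Then $\eta_ts_t\le48\kappa s_t^2+\zeta_ts_t$, and Lemma~\ref{lem:local} gives
\[
\EE\zeta_t^2\le\int_0^\infty\min\{1,4e^{h-y/8}\}\,dy=8(h+\log4+1)\le8h+20.
\]
The Cauchy--Schwarz inequality and \eqref{eq:mig} finish the proof.
\end{proof}

Taking $h=\log|\cX|$ and $\kappa\to0$ recovers \eqref{eq:old} up to a universal constant.
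By Lemma~\ref{lem:near}, we may instead take $h=0$ and $\kappa=\lambda$, which removes $\log|\cX|$ from the $\sqrt T$ term.
Our main theorem removes that term altogether.

\begin{theorem}\label{thm:TS}
In the setting of Section~\ref{sec:setting}, TS satisfies, for every $T\ge1$,
\[
\BCR_T\le C\,\frac m\delta\,\Gamma_T\,\ell_T,
\]
where $C$ is a universal constant.
If $\gamma_T\ge T^c$ for some $c>0$, then $\BCR_T\le C_{c,\sigma}\,m\gamma_T/\delta$, where $C_{c,\sigma}$ depends only on $c$ and $\sigma$.
\end{theorem}

The proof is in Appendix~\ref{app:TSupper}, and it has three steps.
By symmetry between $f$ and $g_t$, it suffices to consider rounds in which the query is at least as uncertain as $x^*$.
In such a round, Lemma~\ref{lem:local} bounds the regret by $O(\lambda s_t^2)$ or by $O(\sqrt{\ell_T}\,s_t)$, apart from a small tail.
The second alternative costs something only when a suboptimal input lies that close to the maximum, and Lemma~\ref{lem:near} limits how often this happens.

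By \eqref{eq:ell}, the ratio of the new bound to \eqref{eq:old} is
\[
O\Bigl(\frac1\delta\sqrt{\frac{\Gamma_T}{T}}\,\log\Bigl(e+\frac{T}{\Gamma_T}\Bigr)\Bigr).
\]
If $\delta$ is bounded below, this tends to zero as $\Gamma_T/T\to0$, uniformly over domains and kernels.

\subsection{Lower Bound}

No algorithm can improve on the product $m\gamma_T/\delta$ in general.

\begin{theorem}\label{thm:lower}
Let $\sigma^2=1$ and $\rho\in(0,1/4]$, and let $d,T\ge2$ be integers.
Suppose that
\[
\max\Bigl\{d\log(1+T),\ \frac{3200\,\rho T\log T}{d}\Bigr\}\le\gamma\le\rho T.
\]
Then there are a finite domain and a kernel with $\rho\le\delta\le5\rho$, $\frac12\sqrt{\rho d}\le m\le2\sqrt{\rho d}$ and $\gamma_T\le2\gamma$, on which every algorithm satisfies
\[
\BCR_T\ge\frac{m\gamma}{30\rho}\ge\frac{m\gamma_T}{60\delta}.
\]
On the same instance, TS satisfies $\BCR_T\le C'm\gamma/\rho$ for a universal constant $C'$.
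\end{theorem}

The proof is in Appendix~\ref{app:TSlower}.
The admissible range includes cases where the regret is far below the value $mT$ attained without learning.
One such case is $\rho=1/4$, $d=\lceil T^{3/5}\rceil$ and $\gamma=T^{2/3}$, for large $T$.

\section{BCR Bounds Linear in the Information Gain for PIMS}

PIMS draws $g_t$ in the same way as TS, but uses only its maximum value.
It queries
\[
x_t=\argmin_{x\in\cX}\frac{g_t^*-\mu_{t-1}(x)}{\sigma_{t-1}(x)},
\]
with ties broken by a fixed order on $\cX$.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:PIMS}
In the setting of Section~\ref{sec:setting}, PIMS satisfies, for every $T\ge1$,
\[
\BCR_T\le C\,\frac m\delta\,\Gamma_T\,(\log|\cX|+\ell_T),
\]
where $C$ is a universal constant.
\end{theorem}

The proof is in Appendix~\ref{app:PIMSupper}.
The query of PIMS does not have the posterior law of $x^*$.
We therefore compare it with the query that PIMS would make if its sample were $f$ itself.

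\subsection{Relationship with TS}

The factor $\log|\cX|$ in Theorem~\ref{thm:PIMS} is a property of the algorithm.

\begin{theorem}\label{thm:PIMSlower}
Let $\sigma^2=1$, let $d$ be a sufficiently large integer, and let $T=\lfloor d^2/\log^2d\rfloor$.
There are a finite domain and a kernel with
\[
\delta\ge\tfrac12,\qquad
\log|\cX|=\Theta(\sqrt d\log d),\qquad
m=O(d^{1/4}\sqrt{\log d}),\qquad
\gamma_T=O(d\log d),
\]
on which PIMS satisfies $\BCR_T=\Omega(d^{7/4}/\log^{3/2}d)$.
\end{theorem}

The proof is in Appendix~\ref{app:PIMSlower}.
On these instances, Theorem~\ref{thm:PIMS} is tight up to a factor $O(\log^4T)$, whereas $\log|\cX|=\Omega(T^{1/4})$.
Moreover, PIMS has BCR $\Omega(T^{7/8})$, while Theorem~\ref{thm:TS} gives $\tilde O(T^{5/8})$ for TS.

The domain consists of two independent copies of one large set.
The unexplored copy is quite likely to contain the maximizer, but each of its points has a tiny probability of improvement.
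PIMS compares single points, and with constant probability it never leaves the copy in which it started.

\section{Examples}

We evaluate the bounds in three standard cases, with $\sigma^2=1$.

\paragraph{Grids.}
Take a grid with $n$ points per axis in $d$ dimensions, spacing $r$, and the Gaussian kernel with length scale $l$.
Then $\delta=1-\exp(-r^2/(2l^2))$ does not depend on $n$ or $d$.
For fixed $r/l$, TS has BCR $O(\sqrt{d\log n}\,\gamma_T\log T)$, whereas \eqref{eq:old} gives $O(\sqrt{d\log n}\sqrt{T\gamma_T})$.

\paragraph{The hypercube.}
For $\cX=\{\pm d^{-1/2}\}^d$ and the linear kernel, $m=\sqrt{2d/\pi}$, $\delta=2/d$ and $\gamma_T=O(d\log T)$.
Thus TS has BCR $O(d^{5/2}\log^2T)$.
The bound \eqref{eq:old} gives $O(d\sqrt{T\log T})$, and the UCB bound of Section~\ref{sec:related} gives $\tilde O(d^{7/2})$.

\paragraph{A fixed domain.}
Since $\gamma_T\le\frac12|\cX|\log(1+T)$, both upper bounds are $O(\log^2T)$ for a fixed prior.
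This is the order of the lower bound of \citet{Lai1987} for independent arms.

\section{Conclusion}

We proved finite-time BCR bounds for TS and PIMS that are linear in the information gain up to a logarithm.
The bound for TS depends on the domain only through $m/\delta$ and $\gamma_T$, and a lower bound for all algorithms matches it.
PIMS pays an additional $\log|\cX|$, which is unavoidable for that method.

\paragraph{Limitations and Future Works}
The gain over \eqref{eq:old} is lost on very fine discretizations, where $\delta$ is small, and we claim no new result for continuous domains.
We have not optimized the constants: the proofs give $C=3\times10^4$ for TS and $C=4\times10^3$ for PIMS.
The lower bounds use specially constructed kernels, so they do not conflict with the good empirical performance of PIMS reported by \citet{Takeno2024}.
It remains open whether the gap between TS and PIMS occurs for Gaussian or Mat\'ern kernels.

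\appendix

\section{Proofs for TS}

Throughout the appendices, we use that $f$ and $g_t$ are independent and identically distributed given $\cD_{t-1}$.
We also use the standard facts (F1)--(F4) listed in Appendix~\ref{app:aux}.

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

Write $\mu=\mu_{t-1}$ and $s=\sigma_{t-1}$, and let $\eta=(f^*-\mu(x^*))/s(x^*)$.
The pair $(\eta,s(x^*))$ has the same law as $(\eta_t,s_t)$, so we work with $f$.
For $z>0$, put $r=z/(24\kappa)$ and $q=e^{-z^2/4}$, and define
\[
F_z=\{z<\eta\le2z,\ s(x^*)\le r\}.
\]
A standard normal variable exceeds $z$ with probability at most $e^{-z^2/2}/2=q^2/2$.

Let $v$ be the $q$-quantile of $f^*$ given $\cD_{t-1}$, so that $\PP_t(f^*<v)\le q\le\PP_t(f^*\le v)$.
The set
\[
S=\{x\in\cX:\ s(x)\le r,\ \mu(x)\ge v-2zr\}
\]
is determined by $\cD_{t-1}$.
On $F_z\cap\{f^*\ge v\}$, we have $\mu(x^*)=f^*-\eta s(x^*)\ge v-2zr$.
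Hence $x^*\in S$ and $f(x^*)>\mu(x^*)+zs(x^*)$.
A union bound over $S$ gives
\begin{equation}\label{eq:union}
\PP_t(F_z)\le q+|S|\,q^2/2.
\end{equation}

Next fix $x\in S$.
If $f^*\le v$ and $f(x)\ge\mu(x)-zs(x)$, then $\Delta(x)\le3zr$.
Therefore $\PP_t(x\in A_{3zr})\ge q-q^2/2\ge q/2$.
Summing over $x\in S$ gives $|S|\le(2/q)\,\EE_t|A_{3zr}|$.
We insert this into \eqref{eq:union}, average over the data, and apply \eqref{eq:growth}:
\[
\PP(F_z)\le q+q\,e^{h+3\kappa zr}=q+q\,e^{h+z^2/8}\le2e^{h-z^2/8}.
\]

If $\eta>\max\{z,48\kappa s(x^*)\}$, choose $j\ge0$ with $2^jz<\eta\le2^{j+1}z$.
Then $s(x^*)\le2^jz/(24\kappa)$, so $F_{2^jz}$ occurs.
With $a=e^{-z^2/8}$, the probability in the lemma is thus at most $2e^h\sum_{j\ge0}a^{4^j}$.
This is at most $4e^ha$ when $a\le1/2$.
When $a>1/2$, the claimed bound exceeds one. \qed

\subsection{Proof of Theorem~\ref{thm:TS}}\label{app:TSupper}

Fix $t$, and write $g=g_t$, $\mu=\mu_{t-1}$ and $s=\sigma_{t-1}$.
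Define
\[
R=\Delta(x_t)+\bigl(g^*-g(x^*)\bigr)=(f-g)(x^*)+(g-f)(x_t).
\]
Exchanging $f$ and $g$ exchanges $x^*$ and $x_t$, and it exchanges the two nonnegative terms in the first expression.
Hence
\begin{equation}\label{eq:sym}
\EE\Delta(x_t)=\tfrac12\EE R\le\EE\bigl[R\,\one\{s(x^*)\le s_t\}\bigr].
\end{equation}

Let $\eta$ be as in Appendix~\ref{app:local}, and set
\[
\zeta=\eta\one\{\eta>48\lambda s(x^*)\},\quad
\zeta'=\eta_t\one\{\eta_t>48\lambda s_t\},\quad
N=\frac{(\mu-g)(x^*)}{s(x^*)},\quad
N'=\frac{(\mu-f)(x_t)}{s_t}.
\]
By conditional independence, each of $N$ and $N'$ is standard normal.
By Lemmas~\ref{lem:near} and~\ref{lem:local}, each of $\zeta$ and $\zeta'$ exceeds $z$ with probability at most $4e^{-z^2/8}$.
A union bound shows that $Y_t=2(\zeta+\zeta'+|N|+|N'|)$ satisfies
\begin{equation}\label{eq:Ytail}
\PP(Y_t>y)\le8e^{-y^2/512}+2e^{-y^2/128}\le10e^{-y^2/512}.
\end{equation}
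On $\{s(x^*)\le s_t\}$, we have
\[
R=(\eta+N)s(x^*)+(\eta_t+N')s_t
\le96\lambda s_t^2+\tfrac12Y_ts_t
\le\max\{192\lambda s_t^2,\ Y_ts_t\}.
\]

Put $b^2=1024\,\ell_T$.
If $0<R\le bs_t$, then $x_t\ne x^*$ and $\Delta(x_t)\le bs_t$, so the event $E_t(b)$ of Lemma~\ref{lem:count} occurs.
Consequently,
\[
R\,\one\{s(x^*)\le s_t\}\le192\lambda s_t^2+bs_t\one_{E_t(b)}+Y_ts_t\one\{Y_t>b\}.
\]
We take expectations and sum over $t$.
The first term contributes at most $192\lambda\Gamma_T$ by \eqref{eq:mig}.
For the third, apply Lemma~\ref{lem:tail} to \eqref{eq:Ytail} with $J=\ell_T$.
Since $e^{-\ell_T}\le\lambda^2\Gamma_T/T$, this term contributes at most $\sqrt{10240}\,\lambda\Gamma_T\le102\lambda\Gamma_T$.
Thus \eqref{eq:sym} gives
\[
\BCR_T\le294\lambda\Gamma_T+Q(b),
\]
with $Q(b)$ as in Lemma~\ref{lem:count}.
That lemma gives $Q(b)\le28\cdot1024\,\lambda\Gamma_T\ell_T$, which proves the first claim with $C=3\times10^4$.

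If $\gamma_T\ge T^c$, apply \eqref{eq:count} with $v=1+\frac c2\log T$.
By \eqref{eq:ell}, $b^2/v$ is bounded in terms of $c$.
The product of $b^2$ with the other terms in the bracket is $O(T^{c/2}\log^2(eT))=O(\gamma_T)$, with constants depending only on $c$ and $\sigma$.
This proves the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:TSlower}

Let $\cX$ be a maximal set of unit vectors in $\RR^d$ with pairwise inner products at most $1/2$.
It is finite, and maximality implies $\max_x\ip\theta x\ge\|\theta\|/2$ for every $\theta$.
Put $r^2=\gamma/T\le\rho$, and define
\[
f_0(x)=\sqrt{1-2\rho-r^2}\,Z+\sqrt{2\rho}\,\ip\theta x,\qquad f(x)=f_0(x)+r\xi_x,
\]
where $Z$, the coordinates of $\theta$, and the $\xi_x$ are independent standard normal variables.
Then $k(x,x)=1$, and $1-k(x,x')=2\rho(1-\ip x{x'})+r^2\in[\rho,5\rho]$ for $x\ne x'$.

The kernel matrix of any $T$ inputs is $K_0+K_1$, where $K_0$ has rank at most $d+1$ and trace at most $T$, and $K_1\succeq0$ has trace $Tr^2$.
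Since $\log\det(I+K_0+K_1)\le\log\det(I+K_0)+\tr K_1$, we get
\[
\gamma_T\le\tfrac{d+1}{2}\log(1+T)+\tfrac\gamma2\le2\gamma.
\]

Let $m_0=\EE f_0^*$.
From $\sqrt{d/2}\le\EE\|\theta\|\le\sqrt d$, we obtain $\frac12\sqrt{\rho d}\le m_0\le\sqrt{2\rho d}$.
The increments of $f_0$ between distinct inputs have variances in $[2\rho,8\rho]$, and those of $f$ have variances larger by $2r^2$.
Comparing $f$ with multiples of $f_0$ through (F2) gives
\[
m_0\sqrt{1+r^2/(4\rho)}\le m\le\sqrt2\,m_0.
\]
This proves the stated range of $m$.
Since $\sqrt{1+y}\ge1+0.4y$ on $[0,1]$, it also gives $m-m_0\ge m_0r^2/(10\rho)$.

Consider any algorithm.
When an input $x$ is queried for the first time, $\xi_x$ is independent of the past.
The values of $\xi$ at the distinct queried inputs, in order of first query, are therefore an initial segment of $T$ independent standard normal variables.
Hence $\EE\xi_{x_t}\le\sqrt{2\log T}$, and
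\[
\EE\Delta(x_t)\ge m-m_0-r\sqrt{2\log T}\ge\frac{m_0r^2}{20\rho}.
\]
The last step uses $m_0^2r^2\ge\rho d\gamma/(4T)\ge800\rho^2\log T$.
Summing over $t$ gives $\BCR_T\ge m_0\gamma/(20\rho)\ge m\gamma/(30\rho)$.

Finally, the bound of Theorem~\ref{thm:TS} is increasing in $\Gamma_T$, so we may replace $\Gamma_T$ by $2C_1\gamma$.
Since $\lambda^2\gamma\ge d\gamma/(100\rho)\ge T$, the logarithmic factor is then at most $\log(e+1)$.
This gives the claim for TS. \qed

\section{Proofs for PIMS}

\subsection{Proof of Theorem~\ref{thm:PIMS}}\label{app:PIMSupper}

Fix $t$, and write $g=g_t$, $\mu=\mu_{t-1}$ and $s=\sigma_{t-1}$.
For a function $\phi$ on $\cX$, let $\pi(\phi)$ be the query of PIMS when its sample is $\phi$, and let $Z(\phi)=\max_x|\phi(x)-\mu(x)|/s(x)$.
Evaluating the score of PIMS at a maximizer of $\phi$ shows that
\begin{equation}\label{eq:opt}
\phi^*\le\mu(\pi(\phi))+Z(\phi)\,s(\pi(\phi)).
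\end{equation}
Put $x=\pi(g)=x_t$, $x'=\pi(f)$, $Z=Z(f)+Z(g)$ and $Y_t=2Z$.
From \eqref{eq:opt},
\[
f^*\le g(x')+Zs(x'),\qquad g^*\le f(x)+Zs(x),\qquad \Delta(x')\le2Z(f)s(x').
\]
Because $g(x')\le g^*$ and $f(x)\le f^*$, the first two inequalities bound both $\Delta(x)$ and $g^*-g(x')$ by $Z(s(x)+s(x'))$.
Hence, on $\{s(x')\le s(x)\}$,
\begin{equation}\label{eq:three}
\max\{\Delta(x),\ \Delta(x'),\ g^*-g(x')\}\le Y_ts_t.
\end{equation}

Exchanging $f$ and $g$ on the event $\{s(x')>s(x)\}$ gives
\[
\EE\Delta(x_t)=\EE\bigl[\Delta(x)\one\{s(x')\le s(x)\}\bigr]+\EE\bigl[(g^*-g(x'))\one\{s(x')<s(x)\}\bigr].
\]
By \eqref{eq:three}, each integrand is at most $Y_ts_t$.
If the first is nonzero, then $x$ and $x^*$ are distinct elements of $A_{Y_ts_t}$.
If the second is nonzero, then $x$ and $x'$ are distinct elements of that set.
In either case, $Y_t\le b$ implies the event $E_t(b)$ of Lemma~\ref{lem:count}.
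Therefore, for every $b>0$,
\[
\BCR_T\le2Q(b)+2\sum_{t=1}^T\EE\bigl[Y_ts_t\one\{Y_t>b\}\bigr].
\]
A union bound gives $\PP(Y_t>y)\le2|\cX|e^{-y^2/32}$.
Take $J=\log|\cX|+\ell_T$ and $b^2=64J$.
Lemmas~\ref{lem:count} and~\ref{lem:tail} then yield
\[
\BCR_T\le2\bigl(28\cdot64J+\sqrt{128}\bigr)\lambda\Gamma_T\le4000\,\lambda\Gamma_TJ,
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:PIMSlower}}\label{app:PIMSlower}

All estimates below are for sufficiently large $d$.
Put
\[
L=\log d,\qquad \alpha=\sqrt{10L}\,d^{-1/4},\qquad \bar g=\alpha(\sqrt d+3\sqrt L).
\]

\paragraph{Step 1: The instance.}
Let $\nu$ be the uniform distribution on the unit sphere of $\RR^d$.
Under $\nu$, the coordinate $a$ in a fixed direction has density $c_d(1-a^2)^{(d-3)/2}$, where $c_d=\Theta(\sqrt d)$.
Let $p=\nu(a\ge\alpha)$.
The form of the density gives $\log(1/p)=\Theta(\alpha^2d)=\Theta(\sqrt dL)$.
Its logarithmic derivative is at most $-(d-3)\alpha$ on $[\alpha,1)$, so
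\begin{equation}\label{eq:cap}
\nu(a\ge\alpha+y)\le p\,e^{-(d-3)\alpha y}\qquad(y\ge0).
\end{equation}
Since the density decreases on $[0,1]$, every $a_0\in[d^{-1/2},\alpha]$ satisfies
\begin{equation}\label{eq:slab}
\nu(a_0\le a\le2a_0)\ge\nu(\alpha\le a\le\alpha+d^{-1/2})\ge p/2.
\end{equation}

Call a set \emph{quadratic} if it has the form $\{v:P(v)>0\}$ for a polynomial $P$ of degree at most two.
This class has VC dimension at most $(d+1)(d+2)/2$.
Draw $n=\lceil d^5/p\rceil$ independent points from $\nu$.
By (F4), with probability at least $1/2$ they meet every quadratic set of measure at least $p/(4d^2)$.
The probability that two of them have inner product above $1/2$ is at most $n^2e^{-\Omega(d)}=o(1)$.
Fix a realization $\cC$ that meets all these sets and has no such pair.

Define $\cX=\{1,2\}\times\cC$ and $f(i,v)=\ip{\theta_i}{v}$, where $\theta_1,\theta_2\sim\cN(0,I_d)$ are independent.
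Then $\delta\ge1/2$, $\log|\cX|=\Theta(\sqrt dL)$, $m\le\sqrt{2\log|\cX|}$ and $\gamma_T\le d\log(1+T)$, as required.
All inputs tie in the first round, and we label the two copies so that $x_1$ lies in copy~1.

\paragraph{Step 2: The maxima of the two copies.}
Open caps are quadratic sets, so $\cC$ meets each one of measure $p$.
By \eqref{eq:cap}, the probability that a uniform direction has inner product above $\alpha(1+d^{-1/2})$ with some point of $\cC$ is at most $np\,e^{-(d-3)\alpha^2/\sqrt d}\le d^{-3}$.
Thus
\begin{equation}\label{eq:max}
\alpha\|\theta_i\|\le\max_{v\in\cC}f(i,v)\le\alpha(1+d^{-1/2})\|\theta_i\|,
\end{equation}
where the left inequality always holds and the right one fails with probability at most $d^{-3}$.
By (F1), $\PP(\|\theta_i\|>\sqrt d+\sqrt{6L})\le d^{-3}$.
It follows that $\PP(f^*>\bar g)\le4d^{-3}$.
Each $g_t$ has the same marginal law as $f$, so
\begin{equation}\label{eq:target}
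\PP(g_t^*\le\bar g\text{ for all }t\le T)\ge1-4/d.
\end{equation}

\paragraph{Step 3: The posterior in copy 1.}
Given $\cD_t$, the vectors $\theta_1$ and $\theta_2$ are independent and $\theta_1\sim\cN(w_t,\Sigma_t)$.
Here $\Sigma_t^{-1}=I+\sum vv^\top$, with the sum taken over the queries in copy~1.
Put $\tau_t=\tr\Sigma_t/d$ and $V_t=d(1-\tau_t)$.
For $1\le t\le T$, the first query and the inequality $\tr\Sigma_t\ge d^2/\tr\Sigma_t^{-1}$ give
\begin{equation}\label{eq:trace}
V_t\ge\frac12,\qquad \tau_t\ge\frac{d}{d+T}\ge\frac{L^2}{2d}.
\end{equation}

For $\beta>0$, consider
\begin{align*}
M_t&=(1+\beta)^{d/2}\,\EE\bigl[e^{-\beta\|\theta_1\|^2/2}\mid\cD_t,\theta_2\bigr]\\
&=\frac{(1+\beta)^{d/2}}{\det(I+\beta\Sigma_t)^{1/2}}\exp\Bigl(-\frac\beta2w_t^\top(I+\beta\Sigma_t)^{-1}w_t\Bigr)
\ge\exp\Bigl(\frac{\beta V_t}{2(1+\beta)}-\frac\beta2\|w_t\|^2\Bigr).
\end{align*}
The inequality uses $\log\frac{1+\beta}{1+\beta y}\ge\frac{\beta(1-y)}{1+\beta}$ for each eigenvalue $y$ of $\Sigma_t$.
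Conditionally on $\theta_2$, $(M_t)$ is a nonnegative martingale with $M_0=1$.
By (F3), with conditional probability at least $1-e^{-z}$,
\[
\|w_t\|^2\ge\frac{V_t}{1+\beta}-\frac{2z}{\beta}\qquad\text{for all }t.
\]
Apply this with $(\beta,z)=(1,1/16)$ and with $(\beta,z)=(d^{-1/2},5)$, and apply (F1) to $\|\theta_1\|$.
Conditionally on $\theta_2$, with probability at least $1-e^{-1/16}-e^{-5}-e^{-9/2}>0.04$, we obtain
\begin{equation}\label{eq:mean}
\|\theta_1\|\le\sqrt d+3
\quad\text{and}\quad
\|w_t\|^2\ge\max\{V_t/4,\ V_t-11\sqrt d\}\ \text{ for }1\le t\le T.
\end{equation}

\paragraph{Step 4: An attractive input remains in copy 1.}
Assume \eqref{eq:mean}, fix $1\le t\le T$, and drop the index $t$.
Write $\|v\|_\Sigma^2=v^\top\Sigma v$.
We claim that some $v\in\cC$ satisfies
\begin{equation}\label{eq:good}
\ip wv>\bar g\,(1-\|v\|_\Sigma).
\end{equation}
Let $\hat w=w/\|w\|$, $a=\ip{\hat w}{v}$ and $a_0=\min\{\alpha,\sqrt{2V/d}\}\in[d^{-1/2},\alpha]$.
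For $v\sim\nu$ and $a\ge d^{-1/2}$,
\[
\EE\bigl[\|v\|_\Sigma^2\mid a\bigr]
=a^2\|\hat w\|_\Sigma^2+(1-a^2)\frac{\tr\Sigma-\|\hat w\|_\Sigma^2}{d-1}\ge(1-a^2)\tau.
\]
A variable in $[0,1]$ is at least its mean minus $d^{-2}$ with probability at least $d^{-2}$.
Together with \eqref{eq:slab}, this shows that
\[
H=\bigl\{v:\ a_0\le a\le2a_0,\ \|v\|_\Sigma^2\ge(1-a^2)\tau-d^{-2}\bigr\}
\]
has measure at least $p/(2d^2)$.
We check that every $v\in H$ satisfies \eqref{eq:good}.

Suppose first that $V<d/1600$.
Then $a_0>40\alpha\sqrt{V/d}$, and
\[
1-\|v\|_\Sigma\le1-\|v\|_\Sigma^2\le V/d+4a_0^2+d^{-2}\le10V/d.
\]
Since $\bar g\le2\alpha\sqrt d$, we get
\[
\ip wv\ge a_0\sqrt V/2>20\alpha V/\sqrt d\ge\bar g\,(1-\|v\|_\Sigma).
\]

Suppose next that $V\ge d/1600$.
Then $a_0=\alpha$ and $1-\tau\ge1/1600$.
By \eqref{eq:trace} and \eqref{eq:mean}, uniformly in $t$ and $v\in H$,
\[
\frac{\ip wv}{\bar g}\ge\frac{\sqrt{1-\tau-11d^{-1/2}}}{1+3\sqrt{L/d}}\ge\sqrt{1-\tau}-O(\sqrt{L/d}),
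\qquad
\|v\|_\Sigma\ge(1-o(1))\sqrt\tau.
\]
Also, $(\sqrt{1-\tau}+\sqrt\tau)^2\ge1+\sqrt\tau/20$, so $\sqrt{1-\tau}+\sqrt\tau\ge1+\sqrt\tau/50$.
Since $\sqrt{L/d}=o(\sqrt\tau)$ by \eqref{eq:trace}, we conclude that $\ip wv/\bar g+\|v\|_\Sigma>1$.
This is \eqref{eq:good}.

The solutions of \eqref{eq:good} form the union of the two quadratic sets
\[
\{v:\ip wv>\bar g\}\quad\text{and}\quad\{v:\bar g^2\|v\|_\Sigma^2>(\bar g-\ip wv)^2\}.
\]
The union contains $H$, so one of the two has measure at least $p/(4d^2)$ and meets $\cC$.
This proves the claim.

\paragraph{Step 5: The regret.}
By the central limit theorem, $\PP(\|\theta_2\|\ge\sqrt d+6)$ tends to a positive constant.
By Steps~2 and~3, this event holds together with \eqref{eq:max}, \eqref{eq:mean} and the event in \eqref{eq:target} with probability at least a universal $c>0$.
We work on this intersection.

Suppose that the first $t<T$ queries lie in copy~1.
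Every input of copy~2 then has posterior mean zero and variance one, so its score in round $t+1$ is $g_{t+1}^*$.
The point $v$ of Step~4 satisfies $\ip{w_t}{v}>g_{t+1}^*(1-\|v\|_{\Sigma_t})$, because $g_{t+1}^*\le\bar g$ and $\|v\|_{\Sigma_t}\le1$.
Equivalently,
\[
\frac{g_{t+1}^*-\mu_t(1,v)}{\sigma_t(1,v)}<g_{t+1}^*.
\]
So $x_{t+1}$ lies in copy~1, and by induction all $T$ queries do.

By \eqref{eq:max}, the maximum over copy~1 is at most $\alpha(\sqrt d+5)$, and the maximum over copy~2 is at least $\alpha(\sqrt d+6)$.
Every round therefore has regret at least $\alpha$.
Hence $\BCR_T\ge c\alpha T=\Omega(d^{7/4}/L^{3/2})$. \qed

\section{Auxiliary Lemmas}\label{app:aux}

We use the following standard facts.
\begin{itemize}
\item[(F1)] If $\phi$ is $1$-Lipschitz and $\theta$ is a standard Gaussian vector, then $\EE e^{a(\phi(\theta)-\EE\phi(\theta))}\le e^{a^2/2}$ for all real $a$.
Hence $\PP(\phi(\theta)>\EE\phi(\theta)+z)\le e^{-z^2/2}$ for $z\ge0$ \citep[Theorems~5.5 and~5.6]{Boucheron2013}.
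\item[(F2)] (Sudakov--Fernique.) If centered Gaussian vectors $U$ and $U'$ satisfy $\EE(U_i-U_j)^2\le\EE(U'_i-U'_j)^2$ for all $i,j$, then $\EE\max_iU_i\le\EE\max_iU'_i$ \citep[Theorem~7.2.11]{Vershynin2018}.
\item[(F3)] (Ville.) A nonnegative martingale with $M_0=1$ satisfies $\PP(\sup_tM_t\ge e^z)\le e^{-z}$.
\item[(F4)] ($\varepsilon$-net theorem.) Consider a probability measure, a suitably measurable class of sets with VC dimension at most $D$, and $\varepsilon\le1/2$.
For a universal constant $C$, an independent sample of size at least $CD\varepsilon^{-1}\log(1/\varepsilon)$ meets every set of the class with measure at least $\varepsilon$, with probability at least $1/2$ \citep{Haussler1987,Blumer1989}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
Put $a=u/\delta$.
Adding $a\,k(\cdot,x)$ to $f$ increases $f(x)-f(x')$ by at least $a\delta=u$ for every $x'\ne x$.
So if $x\in A_u$, then $x$ maximizes $f+a\,k(\cdot,x)$.
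By the Cameron--Martin formula, the law of this shifted vector has density $e^{af(x)-a^2/2}$ with respect to the law of $f$.
Therefore
\[
\EE|A_u|\le\sum_{x\in\cX}\EE\bigl[\one\{x^*=x\}\,e^{af(x)-a^2/2}\bigr]=\EE e^{af^*-a^2/2}\le e^{am}.
\]
The last step is (F1).
It applies because $k(x,x)=1$ makes $f^*$ a $1$-Lipschitz function of a standard Gaussian vector.
\end{proof}

\begin{lemma}\label{lem:count}
For any algorithm and any $b>0$, define
\[
E_t(b)=\{x_t\in A_{bs_t}\text{ and }|A_{bs_t}|\ge2\},\qquad
Q(b)=\EE\sum_{t=1}^Tbs_t\one_{E_t(b)}.
\]
Then, for every $v\ge1$,
\begin{equation}\label{eq:count}
Q(b)\le\lambda b^2\Bigl[\frac{4\Gamma_T}{v}+8+16\sigma^2\log\Bigl(1+\frac T{\sigma^2}\Bigr)+8(1+\sigma^2)(e^v-e)\Bigr].
\end{equation}
In particular, $Q(b)\le28\lambda b^2\Gamma_T$.
\end{lemma}

\begin{proof}
Let $n(u)$ be the number of rounds $t\le T$ in which $E_t(b)$ occurs and $u/2<bs_t\le u$.
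Then $Q(b)=\int_0^\infty\EE n(u)\,du$, and $n(u)=0$ for $u\ge2b$.
By \eqref{eq:mig},
\begin{equation}\label{eq:n1}
n(u)\le4b^2\Gamma_T/u^2.
\end{equation}

An input that has been queried $j$ times has posterior variance at most $\sigma^2/(\sigma^2+j)$.
Each input therefore contributes at most $1+\min\{T,4b^2\sigma^2/u^2\}$ rounds to $n(u)$.
Only inputs of $A_u$ contribute.
Moreover, $n(u)>0$ implies $|A_u|\ge2$, and so $|A_u|\le2(|A_u|-1)$.
Lemma~\ref{lem:near} now gives
\begin{equation}\label{eq:n2}
\EE n(u)\le2(e^{\lambda u}-1)\bigl(1+\min\{T,4b^2\sigma^2/u^2\}\bigr).
\end{equation}

We split the integral at $1/\lambda$ and $v/\lambda$.
For $u\le1/\lambda$, use \eqref{eq:n2} and $e^{\lambda u}-1\le2\lambda u$, and substitute $u=2by$.
Bounding the minimum by the harmonic mean, this part is at most
\[
16\lambda b^2\int_0^1y\Bigl(1+\frac{2T\sigma^2}{\sigma^2+Ty^2}\Bigr)dy
=\lambda b^2\Bigl[8+16\sigma^2\log\Bigl(1+\frac T{\sigma^2}\Bigr)\Bigr].
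\]
For $1/\lambda\le u\le v/\lambda$ with $u<2b$, \eqref{eq:n2} gives $\EE n(u)\le8b^2(1+\sigma^2)\lambda^2e^{\lambda u}$.
This part is at most $8\lambda b^2(1+\sigma^2)(e^v-e)$.
By \eqref{eq:n1}, the part $u\ge v/\lambda$ is at most $4\lambda b^2\Gamma_T/v$.
This proves \eqref{eq:count}.

For the last claim, take $v=1$.
We have $\Gamma_T\ge1$.
Repeating one input shows $\gamma_T\ge\frac12\log(1+T/\sigma^2)$, and $C_1\ge2\sigma^2$, so also $\Gamma_T\ge\sigma^2\log(1+T/\sigma^2)$.
\end{proof}

\begin{lemma}\label{lem:tail}
Suppose that nonnegative variables $Y_1,\dots,Y_T$ satisfy $\PP(Y_t>y)\le Ae^{-y^2/B}$ for all $y>0$.
If $b^2=2BJ$ with $J>0$, then
\[
\sum_{t=1}^T\EE\bigl[Y_ts_t\one\{Y_t>b\}\bigr]\le\sqrt{2ABe^{-J}\,T\,\Gamma_T}.
\]
\end{lemma}

\begin{proof}
Integrating the tail gives
\[
\EE\bigl[Y_t^2\one\{Y_t>b\}\bigr]\le A(b^2+B)e^{-b^2/B}=AB(2J+1)e^{-2J}\le2ABe^{-J}.
\]
The claim follows from the Cauchy--Schwarz inequality and \eqref{eq:mig}.
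\end{proof}

\end{document}
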